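# Pathwise improvement of the local time density estimator: sharp rates for reflected diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the realized integrated square error of a density estimator with that of the local time estimator. The data are a stationary reflected diffusion on $[0,1]$ whose speed and scale densities are bounded away from $0$ and $\infty$. We construct a data-driven estimator which, for every such diffusion, is almost surely strictly closer to the density for all large $T$. Over a Besov ball of smoothness $s\ne1$, we show that the largest gain that can be guaranteed with high probability is of order $T^{-1-1/s}$ if $s<1$, and $T^{-1-1/(2s-1)}$ if $s>1$. For $s<1$ this is much smaller than the gain $T^{-2}$ available in the mean.

*MSC:* 62G07, 62M05, 62C20

*Keywords:* Density estimation, local time, data-driven, Pitman closeness, minimax lower bound

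## 1 Introduction

Bosq and Blanke (2004) showed that a data-driven projection estimator can have a smaller asymptotic mean integrated square error (MISE) than the local time estimator $f_{T,0}$. Their improvement concerns the class $\mathcal F_0$ of densities with a finite expansion. We ask whether $f_{T,0}$ can be beaten at every density, on the observed path itself, and by how much.

We answer these questions for reflected diffusions on $[0,1]$ with speed and scale densities bounded above and below. This family is narrower than the mixing processes of Bosq and Blanke. Within it, one estimator is almost surely better than $f_{T,0}$ for all large $T$, with no smoothness assumption at all. Over a ball of smoothness $s\neq1$, the gain that can be guaranteed has exact order
$$r_T=T^{-1-1/\rho},\qquad \rho=\max(s,\,2s-1).$$
A small multiple of $r_T$ is obtained with probability close to $1$. No estimator obtains a large multiple, over the whole ball, with probability appreciably above $1/2$.

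Earlier comparisons with $f_{T,0}$ are in the mean. Its $1/T$ rate and its efficiency are treated in Bosq and Davydov (1999) and Kutoyants (2004); Comte and Merlevède (2005) obtain that rate by projection. The closest work is Dalalyan and Kutoyants (2004). For diffusions on the line and Sobolev balls with $s>1$, they found the second-order term of the minimax MISE, which has our order $r_T$. We show that for $s>1$ this order is also the right one in probability, and that for $s<1$ the two criteria give different orders.

The comparison of realized losses is due to Pitman (1937). In finite-dimensional Gaussian models, the shrinkage of James and Stein (1961) wins in this sense (Sen, Kubokawa and Saleh, 1989). It does so with probability near $1$ when the dimension is large relative to the norm of the mean (see Perlman and Chaudhuri, 2012), and Trippe, Deshpande and Broderick (2021) give confidence bounds for its gain. Our estimator is a shrinkage of this kind. The difficulty here is that the error $f_{T,0}-f$ is not Gaussian, and its local oscillation is proportional to $f$, so it inherits the roughness of $f$.

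The model is described in Section 2. Section 3 gives the estimator and the almost sure result, Section 4 the rates, and Section 5 the lower bounds. All proofs are collected in Section 6.

## 2 Notation and assumptions

We write $\|.\|$ and $\langle .,.\rangle$ for the norm and scalar product of $L^2[0,1]$. Put $e_0=1$, $e_j(x)=\sqrt2\cos\pi jx$ and $\tilde e_j(x)=\sqrt2\sin\pi jx$ for $j\ge1$. The projector on $\mathrm{sp}(e_0,\dots,e_k)$ is $P_k$.

Let $\mathcal I_n$ be the partition of $[0,1]$ into $2^n$ dyadic intervals, $\Pi_n$ the projector on the corresponding step functions, and $d_n(\varphi)=\|\varphi-\Pi_n\varphi\|$.

For $M>1$, $\mathcal F(M)$ is the set of densities with $1/M\le f\le M$. For $s>0$ we set
$$\mathcal F_s(M)=\Big\{f\in\mathcal F(M):\ \sum_{j\ge n}\langle f,e_j\rangle^2\le M^2n^{-2s}\ \text{ for all } n\ge1\Big\}.$$

Given $f\in\mathcal F(M)$ and a measurable $p$ with $1/M\le p\le M$, let $X$ be the stationary diffusion, reflected at $0$ and $1$, with generator
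$$\mathcal Au=\frac1{2f}(pu')'.$$
Its marginal density is $f$; a construction is recalled in Section 6.1. For smooth $p$, the drift is $p'/2f$ and the diffusion coefficient is $\sqrt{p/f}$. The family of these processes is $\mathcal X(M)$, and $\mathcal X_s(M)$ is the subfamily with $f\in\mathcal F_s(M)$. The functions $f$ and $p$ are unknown.

Each such $X$ has an occupation density $\ell_T$ on the time interval $[0,T]$, and $f_{T,0}=\ell_T/T$. An estimator $\check f_T$ is a measurable $L^2$-valued function of $(X_t,\ 0\le t\le T)$. Its *gain* is the random variable
$$\Delta_T(\check f_T)=\|f_{T,0}-f\|^2-\|\check f_T-f\|^2 .$$

The letters $c,C$ denote positive constants depending only on $M$, and on $s$ when it appears. The function $\varpi(T)$, defined in Section 6.1, depends only on $M$ and tends to $0$ as $T\to\infty$.

## 3 An estimator that improves on $f_{T,0}$ over $\mathcal X(M)$

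Write $Y=f_{T,0}$. If $I$ is a dyadic interval with halves $I^-$ and $I^+$, put
$$Y_I^\pm=\int_{I^\pm}Y,\qquad R_I=\frac{Y_I^--Y_I^+}{Y_I^-+Y_I^+}\qquad(0/0=0).$$
For $0<\varepsilon<1$ let $n_0=\lceil2\log_2(1/\varepsilon)\rceil$. We select a level by a threshold rule,
$$\hat n_T=\min\{n\ge n_0:\ d_n(Y)^2\le\varepsilon/T\},$$
and correct $Y$ at that level only:
$$\tilde f_{T,\varepsilon}=Y-\sum_{I\in\mathcal I_{\hat n_T}}R_I\,\big(Y_I^+\mathbf 1_{I^-}-Y_I^-\mathbf 1_{I^+}\big).\tag{3.1}$$
The weights make the correction orthogonal to $Y$. Neither $M$ nor any smoothness index is used. If a density is required, one may project (3.1) on the convex set of densities, which can only increase the gain.

The gain is governed by the deterministic level
$$q_T=\min\{n\ge n_0:\ d_n(f)\le\tfrac14\sqrt{\varepsilon/T}\},$$
which is finite for every $f$.

**Proposition 3.1** *For all $X\in\mathcal X(M)$, $0<\varepsilon<1$ and $T\ge1$,*
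$$P\Big(\Delta_T(\tilde f_{T,\varepsilon})\ge c\,\frac{4^{-q_T}}{T}\Big)\ge1-C\varepsilon-\varpi(T).\tag{3.2}$$
*Moreover $\|\tilde f_{T,\varepsilon}-f_{T,0}\|^2\le\varepsilon^5/T$ on every path.*

Now let $\tilde f_T=\tilde f_{T,\varepsilon_T}$, where $\varepsilon_T=i^{-2}$ for $2^i\le T<2^{i+1}$, $i\ge2$.

**Corollary 3.1** *For every $M>1$ and every $X\in\mathcal X(M)$, almost surely*
$$\|\tilde f_T-f\|<\|f_{T,0}-f\|\quad\text{for all large enough real }T.\tag{3.3}$$

The second assertion of Proposition 3.1 shows that $\tilde f_T$ and $f_{T,0}$ have the same first-order behaviour, in law and in MISE.

**Example 3.1** Suppose $f$ is a dyadic step function, that is, $f\in\mathcal F_0$ for the Walsh system. Then $q_T$ is bounded for fixed $\varepsilon$, and (3.2) gives a gain of order $1/T$. This is the order found in the mean by Bosq and Blanke.

## 4 Rates of the gain over $\mathcal X_s(M)$

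For $s<1$ we keep the estimator (3.1), which adapts to $s$. For $s>1$ we use the ordinary projection estimator $f_T=P_{k_T}f_{T,0}$, with an index depending on $s$.

**Proposition 4.1** *Let $X\in\mathcal X_s(M)$, $0<\varepsilon<1$ and $T\ge1$.*

*1) If $0<s<1$, then for $T\ge\varepsilon^{1-4s}$,*
$$P\big(\Delta_T(\tilde f_{T,\varepsilon})\ge c\,\varepsilon^{1/s}\,T^{-1-1/s}\big)\ge1-C\varepsilon-\varpi(T).\tag{4.1}$$
*In addition, $\liminf_{T\to\infty}T^{1+1/s}(\ln T)^{2/s}\Delta_T(\tilde f_T)>0$ almost surely.*

*2) If $s>1$ and $k_T=\lceil(T/\varepsilon^2)^{1/(2s-1)}\rceil$, then*
$$P\Big(\Delta_T(f_T)\ge\frac{c\,\varepsilon}{k_TT}\Big)\ge1-C\varepsilon-\varpi(T).\tag{4.2}$$

In both cases the gain is at least a constant multiple of $r_T$, with probability as close to $1$ as desired.

## 5 Lower bounds

The next statement shows that these rates are optimal. It holds even when the diffusion coefficient is known to equal $1$, that is, when $p=f$.

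**Proposition 5.1** *Let $s>0$, $s\ne1$, $M>1$ and $\varepsilon>0$. There is a constant $A=A(s,M,\varepsilon)$ such that*
$$\limsup_{T\to\infty}\ \sup_{\check f_T}\ \inf_{X}\ P\big(\Delta_T(\check f_T)\ge A\,r_T\big)\le\frac12+\varepsilon.\tag{5.1}$$
*The supremum is over all estimators, and the infimum is over the processes in $\mathcal X_s(M)$ with $p=f$ infinitely differentiable.*

Since $s$ may be arbitrarily small, the gain in (3.3) cannot be guaranteed to exceed any fixed power of $1/T$ uniformly over $\mathcal X(M)$.

The gain in the mean behaves differently. For $\check f_T=(1-\lambda/T)f_{T,0}+\lambda/T$, unbiasedness of $f_{T,0}$ gives
$$\mathrm E\,\Delta_T(\check f_T)=\Big(\frac{2\lambda}T-\frac{\lambda^2}{T^2}\Big)\mathrm E\|f_{T,0}-f\|^2-\frac{\lambda^2}{T^2}\|f-1\|^2 .$$
Lemma 6.2 below, used at one fixed level, gives $\mathrm E\|f_{T,0}-f\|^2\ge c/T$ for large $T$. For small $\lambda>0$ the expected gain is therefore at least $cT^{-2}$ over all of $\mathcal X(M)$. If $s<1$, then $r_T=o(T^{-2})$, so by (5.1) no estimator achieves a gain of order $T^{-2}$ with high probability.

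Finally, at a fixed time an exceptional event is unavoidable when $M$ is not known.

**Proposition 5.2** *Fix $T>0$. Suppose that $\Delta_T(\check f_T)\ge0$ almost surely for every process with $p=f$ positive and infinitely differentiable. Then $\check f_T=f_{T,0}$ almost surely for all these processes.*

## 6 Proofs

### 6.1 Two lemmas on the local time

Let $\vartheta(x)=\int_0^xdy/p(y)$ and $S=\vartheta(1)\in[1/M,M]$. Let $W$ be a reflected Brownian motion on $[0,S]$ such that $\vartheta^{-1}(W_0)$ has density $f$, and let $L_\tau(y)$ be its jointly continuous occupation density. If $\tau_t$ is the inverse of $\tau\mapsto\int_0^\tau(fp)(\vartheta^{-1}(W_r))\,dr$, then $X_t=\vartheta^{-1}(W_{\tau_t})$ and $t/M^2\le\tau_t\le M^2t$. A change of variables gives
$$\ell_t=fZ_t,\qquad Z_t(x)=L_{\tau_t}(\vartheta(x)).$$
By stationarity, $\mathrm EZ_t(x)=t$ for almost every $x$. We put
$$\Omega_T=\{\tfrac12\le Z_t(x)/t\le2\ \text{ for all }x\in[0,1],\ t\in[T,2T]\},\qquad\varpi(T)=\sup_{X\in\mathcal X(M)}P(\Omega_T^c).$$

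**Lemma 6.1** *1) $\varpi(T)\to0$, and almost surely $\Omega_T$ occurs for all large $T$.*

*2) Let $g$ be bounded with $\int gf=0$. Put $G(x)=\int_0^xgf$ and let $u'=2G/p$. Then*
$$\int_0^tg(X_r)\,dr=u(X_t)-u(X_0)-N^g_t,\tag{6.1}$$
*where the $N^g$ are continuous martingales with $\langle N^{g_1},N^{g_2}\rangle_t=4\int G_1G_2Z_t/p\,dx$. For $T\ge1$,*
$$\mathrm E\sup_{t\le2T}\Big(\int_0^tg(X_r)\,dr\Big)^2\le CT\,\|G\|^2.\tag{6.2}$$

*Proof.* 1) Let $L^1$ be the occupation density of the stationary reflected Brownian motion on $[0,1]$. Its increments over unit time intervals form a stationary ergodic sequence in $C[0,1]$, with integrable norm and mean $1$. The ergodic theorem in that space and monotonicity in time give $\|L^1_r/r-1\|_\infty\to0$ almost surely (see also van Zanten, 2003).

The law of $W_0$ has density at most $M^3$ with respect to the uniform law. By scaling, outside an event of probability at most
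$$M^3P\Big(\sup_{r\ge T/M^4}\|L^1_r/r-1\|_\infty>\tfrac13\Big),$$
we have $\max Z_t\le2\min Z_t$ for all $t\ge T$. Since $\int fZ_t=t$, both assertions follow.

2) The function $u\circ\vartheta^{-1}$ has derivative $2G\circ\vartheta^{-1}$, which is Lipschitz and vanishes at $0$ and $S$. Itô's formula for $W$ and the time change give (6.1) and the brackets. Then (6.2) follows from $|u(x)-u(y)|\le2M\|G\|$ and Doob's inequality. □

For $I\in\mathcal I_n$ and $h=2^{-n}$, define at time $t$ (so that $Y=\ell_t/t$)
$$f_I^\pm=\int_{I^\pm}f,\qquad g_I=f_I^+\mathbf 1_{I^-}-f_I^-\mathbf 1_{I^+},\qquad D_I=\langle Y,g_I\rangle=Y_I^-f_I^+-Y_I^+f_I^- .$$
We have $\langle f,g_I\rangle=0$ and $\|g_I\|^2\le Ch^3$. The function $G_I(x)=\int_0^xg_If$ vanishes outside $I$, and on $I$ it satisfies $c\,h\,\mathrm{dist}(x,\partial I)\le G_I(x)\le Ch^2$. Hence
$$ch^5\le\|G_I\|^2\le Ch^5.\tag{6.3}$$

**Lemma 6.2** *There is $c_1=c_1(M)>0$ such that, for all $n$ and $T\ge1$, outside an event of probability at most $Ch$ the event $\Omega_T$ implies*
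$$\sum_{I\in\mathcal I_n}D_I^2\ge c_1h^4/t\quad\text{for all }t\in[T,2T].$$

*Proof.* We may assume that $h$ is small. Write $N^I=N^{g_I}$. These martingales are orthogonal, because the $G_I$ have disjoint supports. By (6.1), $|tD_I+N^I_t|\le Ch^3$.

Stop all the martingales at $\nu=2T\wedge\inf\{t:\max Z_t>4T\}$, which equals $2T$ on $\Omega_T$. Then $\langle N^I\rangle_\nu\le CTh^5$. The martingale $H=\sum_I\big((N^I)^2-\langle N^I\rangle\big)$ satisfies
$$\mathrm E\sup_{t\le\nu}H_t^2\le16\sum_I\mathrm E\int_0^\nu(N^I)^2\,d\langle N^I\rangle\le Ch^{-1}(Th^5)^2 .$$
On $\Omega_T$, (6.3) gives $\sum_I\langle N^I\rangle_t\ge c_0th^4$ for some $c_0>0$. By Chebyshev's inequality, $\sup_{t\le\nu}|H_t|\le c_0Th^4/2$ outside an event of probability $Ch$. In that case
$$\sum_I(tD_I)^2\ge\tfrac12\sum_I(N_t^I)^2-Ch^5\ge\tfrac14c_0th^4-Ch^5\ge\tfrac18c_0th^4.\qquad□$$

### 6.2 Proof of Proposition 3.1 and Corollary 3.1

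Let $w$ be the sum in (3.1), computed at time $t$ and at level $n$, and let $h=2^{-n}$. Then
$$\|w\|^2\le\frac h2\sum_I(Y_I^--Y_I^+)^2\le\frac{h^2}2\,d_n(Y)^2.\tag{6.4}$$
At $n=\hat n_t$ we have $h\le\varepsilon^2$ and $d_n(Y)^2\le\varepsilon/t$, which gives the last assertion of Proposition 3.1.

We prove a stronger form of (3.2): outside an event of probability $C\varepsilon$, $\Omega_T$ implies that $\Delta_t(\tilde f_{t,\varepsilon})\ge c4^{-q_t}/t$ for all $t\in[T,2T]$. We may assume that $\varepsilon$ is smaller than a constant depending on $M$.

*An identity.* We have $\langle w,Y\rangle=0$ and $\langle w,f\rangle=-\sum_IR_ID_I$, so the gain of $Y-w$ is $2\sum_IR_ID_I-\|w\|^2$. Put $r_I=(f_I^--f_I^+)/(f_I^-+f_I^+)$. On $\Omega_T$, where $Y>0$, computing $R_I-r_I$ gives
$$\sum_IR_ID_I=\sum_I\frac{2D_I^2}{(Y_I^-+Y_I^+)(f_I^-+f_I^+)}+\sum_Ir_ID_I.\tag{6.5}$$
The first sum is nonnegative, and the second has deterministic coefficients.

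*The selected level.* Let $\psi$ be a normalized Haar function supported by an interval of length $h$. Applying (6.2) to $g=\psi/f$ gives $\mathrm E\sup_{t\le2T}\langle Z_t,\psi\rangle^2\le CTh^2$. Summing over the levels $n\ge n_0$,
$$\mathrm E\sup_{t\le2T}d_{n_0}(Z_t)^2\le CT\varepsilon^2 .$$
Hence, outside an event of probability $C\varepsilon$, the function $z=Z_t/t$ satisfies $d_n(z)\le\sqrt{\varepsilon/t}/(8M)$ for all $n\ge n_0$ and $t\in[T,2T]$.

On $\Omega_T$, compare $Y=fz$ with $\Pi_nf\cdot\Pi_nz$, and $f=Y/z$ with $\Pi_nY/\Pi_nz$. This gives
$$d_n(Y)\le2d_n(f)+Md_n(z),\qquad d_n(f)\le2d_n(Y)+8Md_n(z).$$
Consequently
$$n_*\le\hat n_t\le q_t,\qquad\text{where }\ n_*=\min\{n\ge n_0:\ d_n(f)\le3\sqrt{\varepsilon/T}\}.\tag{6.6}$$

*The first sum in (6.5).* Apply Lemma 6.2 at all levels $n\ge n_0$. The exceptional probability is at most $C\varepsilon^2$. On $\Omega_T$ the denominators are at most $2M^2h^2$, so the first sum is at least $c_2h^2/t$, with $c_2=c_1/M^2$.

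*The second sum in (6.5).* We have $t\sum_Ir_ID_I=\int_0^tg(X_r)\,dr$ with $g=\sum_Ir_Ig_I$. By (6.3),
$$\|G\|^2\le Ch^5\sum_Ir_I^2\le Ch^4\big(d_n(f)^2-d_{n+1}(f)^2\big).$$
By (6.2), the probability that $|\sum_Ir_ID_I|>c_2h^2/(2t)$ for some $t\in[T,2T]$ is at most $CT\big(d_n(f)^2-d_{n+1}(f)^2\big)$. The sum of these bounds over $n\ge n_*$ is $CTd_{n_*}(f)^2\le9C\varepsilon$.

By (6.6), both estimates apply at $n=\hat n_t$. Together with (6.4) they yield
$$\Delta_t(\tilde f_{t,\varepsilon})\ge(c_2-\varepsilon/2)\,4^{-\hat n_t}/t\ge c\,4^{-q_t}/t .$$

For the corollary, take $T=2^i$ and $\varepsilon=i^{-2}$. The Borel–Cantelli lemma and Lemma 6.1(1) show that the last inequality, with $\varepsilon=\varepsilon_t$, holds almost surely for all large $t$. □

### 6.3 Proof of Proposition 4.1

1) Take $k=2^n$. The Poincaré inequality on each interval of $\mathcal I_n$ gives
$$d_n(f)\le\|f-P_kf\|+2^{-n}\|(P_kf)'\|\le C2^{-ns},$$
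since $s<1$. Therefore $4^{-q_T}\ge c\min\big(\varepsilon^4,(\varepsilon/T)^{1/s}\big)$, and both assertions follow from Section 6.2.

2) We may assume that $\varepsilon$ is small. Write $k=k_T$ and $\varphi=Y-f$. Since $s>1$, we have $\|f'\|\le C$, and integration by parts gives $|\int_0^xe_jf|\le C/j$. Applying (6.2) to $g=e_j-\langle f,e_j\rangle$, we obtain $\mathrm E\langle\varphi,e_j\rangle^2\le C/(Tj^2)$. Thus $\mathrm E\|(P_k\varphi)'\|^2\le Ck/T$.

Choose $h=2^{-n}$ with $\varepsilon/(2k)<h\le\varepsilon/k$. We have $\langle P_k\varphi,g_I\rangle=-\int(P_k\varphi/f)'G_I$. Also $\|P_k\varphi\|_\infty\le\|(P_k\varphi)'\|$, because $P_k\varphi$ has zero mean. By (6.3),
$$\mathrm E\sum_{I\in\mathcal I_n}\langle P_k\varphi,g_I\rangle^2\le Ch^5k/T\le C\varepsilon h^4/T .$$
So this sum is at most $c_1h^4/(4T)$ outside an event of probability $C\varepsilon$. Now $D_I=\langle\varphi,g_I\rangle$. By Lemma 6.2, with probability at least $1-C\varepsilon-\varpi(T)$,
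$$\frac{c_1h^4}{4T}\le\sum_I\langle\varphi-P_k\varphi,g_I\rangle^2\le Ch^3\|\varphi-P_k\varphi\|^2 .$$
On that event,
$$\Delta_T(f_T)=\|\varphi-P_k\varphi\|^2-\|f-P_kf\|^2\ge\frac{c\varepsilon}{kT}-\frac{M^2\varepsilon^2}{kT},$$
which gives (4.2). □

### 6.4 Proof of Proposition 5.1

A gain of size $a^2$ requires $f$ to lie in a half-space at distance $a$ from $Y$. We build a prior under which every such half-space has posterior probability at most about $1/2$. The conjugacy of Gaussian priors for diffusions is known (see Pokern, Stuart and van Zanten, 2013). The integration by parts in Step 3 is the device behind the van Trees inequality (see Gill and Levit, 1995).

Take $\varepsilon<1/2$. In this proof, constants may also depend on $\varepsilon$, but not on $T$ or on a number $\eta\in(0,1)$ that is fixed at the end. We take $T$ large, depending on $\eta$, and put
$$k=\lfloor\eta T^{1/(2\rho)}\rfloor,\qquad a=\frac1{k\sqrt T},\qquad \eta_1=\eta^{\min(s,1)},\qquad k_1=\begin{cases}T^{1+1/s},&s<1,\\T^{1/(2s-1)},&s>1.\end{cases}$$
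Let $m\ge2k_1$ be an integer with $m^{2s}\ge Tk_1$. We use the seminorms
$$[\varphi]^2=\sum_{j\ge1}\min(j,k)^2\langle\varphi,e_j\rangle^2,\qquad[\varphi]_*^2=\sum_{j\ge1}\min(j,k)^{-2}\langle\varphi,e_j\rangle^2 .$$
Up to absolute constants,
$$[\varphi]\asymp\inf_{u\in H^1}\big(\|u'\|+k\|\varphi-u\|\big)\asymp k\sup_{0<h\le1/k}\|\varphi(.+h)-\varphi\|_{L^2[0,1-h]}.\tag{6.7}$$
The first equivalence is read from the cosine coefficients. The second is Theorem 2.4 in Chapter 6 of DeVore and Lorentz (1993).

**Step 1: the prior.** Put
$$|u|_s=\|u\|_\infty+\sup_{n\ge1}n^s\Big(\sum_{j\ge n}\langle u,e_j\rangle^2\Big)^{1/2}.$$
Then $|uv|_s\le C|u|_s|v|_s$. Indeed, the de la Vallée Poussin means $u_n,v_n$ are cosine polynomials of degree less than $2n$, bounded by $3\|u\|_\infty$ and $3\|v\|_\infty$, and so $\|uv-u_nv_n\|\le Cn^{-s}|u|_s|v|_s$. It follows that $|e^{u}-1|_s\le C(e^{C|u|_s}-1)$.

Let $\mathcal N$ be the law of $V=\sum_{i=1}^mV_ie_i$, where the $V_i$ are independent $N(0,\theta_i^2)$, $\theta_i=\kappa i^{-s-1/2}$ and $0<\kappa\le1$. The corresponding infinite series has finite norm $|.|_s$ almost surely. This follows from the Paley–Zygmund theorem on uniform convergence of random Fourier series (see Kahane, 1985) and the law of large numbers. By Fernique's theorem and Jensen's inequality, $|V|_s/\kappa$ has exponential moments of all orders, uniformly in $m$. In particular, all moments of $|e^{\pm V}|_s$ are bounded uniformly in $m$ and $\kappa$.

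Let $f_V=e^V/\int e^V$, and let $P_V$ be the law of $(X_t,\ t\le T)$ when $p=f=f_V$. Note that $\int e^V\ge1$, because $\int V=0$. Put
$$Q_0=\mathcal N(dV)P_V(dX),\qquad dQ=\frac{\int e^V}{\mathrm E_{\mathcal N}\int e^V}\,dQ_0 .$$
For every random variable $U$, the Cauchy–Schwarz inequality gives
$$\mathrm E_Q|U|\le C(\mathrm E_{Q_0}U^2)^{1/2}.\tag{6.8}$$
We may therefore fix $\kappa$, independently of $m$, so that $Q(f_V\notin\mathcal F_s(M))\le\varepsilon$.

**Step 2: the posterior.** Here $\mathcal Au=\frac12(u''+V'u')$. Girsanov's theorem and Itô's formula give
$$\frac{dP_V}{dP_0}=\frac{e^{\Lambda(V)}}{\int e^V},\qquad\Lambda(V)=\frac{V(X_0)+V(X_T)}2-\int\Big(\frac{V''}4+\frac{V'^2}8\Big)\ell_T\,dx.\tag{6.9}$$
Under $Q$ and given $X$, the function $V$ is thus Gaussian on $\mathrm{sp}(e_1,\dots,e_m)$, with precision form
$$J(\varphi)=\sum_{i}\theta_i^{-2}\langle\varphi,e_i\rangle^2+\frac14\int\varphi'^2\ell_T\,dx .$$
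Write $V=\bar V+\xi$, where $\bar V=\mathrm E_Q(V|X)$. Let $\Gamma(x,y)$ be the conditional covariance of $\xi$, and $\omega(x)=\Gamma(x,x)$. Define
$$F=\mathrm E_Q(e^V|X)=e^{\bar V+\omega/2},\qquad\zeta=\mathrm E_Q(\ell_Te^{-V}|X)=\ell_Te^{-\bar V+\omega/2}.$$
Then
$$Y/F=\zeta e^{-\omega}/T.\tag{6.10}$$
Steps 3 and 4 bound the two factors on the right.

**Step 3: the bound $\mathrm E_Q[\zeta]\le C\eta_1\sqrt T$.** Let $u_j(x)=\int_0^x\tilde e_je^{-V}$. Then $\mathcal Au_j=\frac{\pi j}2e_je^{-V}$, so
$$\frac{\pi j}4\langle\zeta,e_j\rangle=\mathrm E_Q\Big(\frac12\int_0^T\mathcal Au_j(X_t)\,dt\,\Big|\,X\Big).\tag{6.11}$$
For smooth $u$ with $u'(0)=u'(1)=0$, Itô's formula gives
$$\mathrm E_{P_V}\Big(\int_0^T\mathcal Au(X_t)\,dt\Big)^2\le4Te^{\|V\|_\infty}\|u'\|^2.\tag{6.12}$$
For $j>k_1$, let $U_j$ be the variable conditioned in (6.11). Then $\mathrm E_{Q_0}U_j^2\le CT$.

For $j\le k_1$ we need a better representation. Split $u_j=\Phi_j+v_j$, where $\Phi_j=\sum_{i=1}^m\phi_{ji}e_i$ and $\phi_{ji}=\langle u_j,e_i\rangle$. With $b_n=\int e^{-V}\cos\pi nx\,dx$ for $n\in\mathbb Z$,
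$$\phi_{ji}=-\frac{b_{i-j}-b_{i+j}}{\pi i}.$$
Regard $\Phi_j$ as a vector field in the coordinates $V_1,\dots,V_m$, and put
$$\delta_j=\sum_{i\le m}\Big(\frac{V_i\phi_{ji}}{\theta_i^2}-\frac{\partial\phi_{ji}}{\partial V_i}\Big).$$
The derivative of $\Lambda$ in a direction $\varphi$ is $\frac12\big(\varphi(X_0)+\varphi(X_T)\big)-\frac12\int_0^T\mathcal A\varphi(X_t)\,dt$. We integrate by parts against the Gaussian posterior density, which is legitimate because $\Phi_j$ and its derivatives grow at most exponentially. This shows that the derivative of $\Lambda$ along $\Phi_j$ has the same conditional mean as $\delta_j$. So (6.11) equals $\mathrm E_Q(U_j|X)$, where
$$U_j=\frac{\Phi_j(X_0)+\Phi_j(X_T)}2+\frac12\int_0^T\mathcal Av_j(X_t)\,dt-\delta_j .$$
We claim that
$$\sum_{j\le n}\mathrm E_{Q_0}U_j^2\le Cn^{2s},\qquad1\le n\le k_1.\tag{6.13}$$

*First term.* A function $\varphi\in H^1$ with zero mean satisfies $\varphi(x)=\langle\varphi',\chi_x\rangle$, where $\chi_x(y)=y-\mathbf 1_{y>x}$ and $|\chi_x|\le1$. Let $S_m$ be the projector on $\mathrm{sp}(\tilde e_1,\dots,\tilde e_m)$. Then $\Phi_j'=S_m(\tilde e_je^{-V})$, so $\Phi_j(x)=\langle\tilde e_j,e^{-V}S_m\chi_x\rangle$. Bessel's inequality gives $\sum_j\Phi_j(x)^2\le e^{2\|V\|_\infty}$.

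*Second term.* Since $j\le m/2$,
$$\|v_j'\|^2=\sum_{i>m}(b_{i-j}-b_{i+j})^2\le C|e^{-V}|_s^2\,m^{-2s}.$$
By (6.12), the total contribution of this term is at most $CTk_1m^{-2s}\le C$.

*Third term.* The second moment formula for the Gaussian divergence (Nualart, 2006, Section 1.3) reads
$$\mathrm E_{\mathcal N}\delta_j^2=\mathrm E_{\mathcal N}\sum_i\frac{\phi_{ji}^2}{\theta_i^2}+\mathrm E_{\mathcal N}\sum_{i,l}\frac{\partial\phi_{ji}}{\partial V_l}\frac{\partial\phi_{jl}}{\partial V_i}.$$
Inside the first expectation, the sum is at most $C\sum_ii^{2s-1}(b_{i-j}^2+b_{i+j}^2)$. Next, $\partial\phi_{ji}/\partial V_l=B_{il}/(\pi i)$, where
$$B_{il}=\langle\tilde e_i\tilde e_je_l,e^{-V}\rangle=\tfrac1{\sqrt2}\big(b_{i+l-j}+b_{i-l-j}-b_{i+l+j}-b_{i-l+j}\big).$$
So the second sum is at most $\sum_{i,l}B_{il}^2/(il)$. For $d\in\mathbb Z$, the sum of $1/(il)$ over the pairs with $i+l=|d|$ or $|i-l|=|d|$ is at most
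$$C\,\frac{\ln(2+|d|)}{1+|d|}\le C(1+|d|)^{2s-1}.$$
Since $b_{-n}=b_n$, both sums are bounded by $C\sum_{d\in\mathbb Z}(1+|d|)^{2s-1}b_{d-j}^2$. For $r\in\mathbb Z$,
$$\sum_{j\le n}(1+|r+j|)^{2s-1}\le Cn^{2s}(1+|r|)^{(2s-1)_+}.$$
Also $\sum_r(1+|r|)^{(2s-1)_+}b_r^2\le C|e^{-V}|_s^2$, because $(2s-1)_+<2s$. This proves (6.13).

We now use the conditional Jensen inequality and (6.8), and sum (6.13) over dyadic blocks:
$$(\mathrm E_Q[\zeta])^2\le C\sum_j\min\Big(1,\frac{k^2}{j^2}\Big)\mathrm E_{Q_0}U_j^2\le C\Big(k^{2s}+k^2\sum_{i\ge0:\ 2^ik\le k_1}(2^ik)^{2s-2}+\frac{k^2T}{k_1}\Big).$$
If $s<1$, the right side is at most $Ck^{2s}\le C\eta^{2s}T$. If $s>1$, it is at most $Ck^2k_1^{2s-2}\le C\eta^2T$. This completes Step 3.

By Lemma 6.1(1), Step 1 and Markov's inequality, we can choose $C$ so that the $X$-measurable event
$$\mathcal G=\Big\{\frac T{2M}\le\ell_T\le2MT,\ \ \|\bar V\|_\infty\le C,\ \ [\zeta]\le C\eta_1\sqrt T\Big\}$$
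satisfies $Q(\mathcal G^c)\le3\varepsilon+\varpi(T)$. From now on we condition on a path in $\mathcal G$.

**Step 4: the posterior covariance.** Put $\lambda=T/(8M)$. Since $J(\varphi)\ge\lambda\|\varphi'\|^2$,
$$\mathrm{Var}\langle\chi,\xi'\rangle\le\|\chi\|^2/\lambda,\qquad\chi\in L^2.\tag{6.14}$$
In particular $\omega\le1/\lambda$ and $\mathrm{Var}(\xi(x)-\xi(y))\le|x-y|/\lambda$. If $\Xi$ is a linear functional of $\xi$ and $\gamma_\Xi(y)=\mathrm{Cov}(\Xi,\xi(y))$, then (6.14) also gives $\|\gamma_\Xi'\|^2\le\mathrm{Var}(\Xi)/\lambda$.

Let $2^{-n}\le h<2^{1-n}$, and write $\nabla\varphi(x)=\varphi(x+h)-\varphi(x)$. Then
$$\nabla\omega(x)=\mathrm{Var}(\nabla\xi(x))+2\,\mathrm{Cov}(\xi(x),\nabla\xi(x)).$$
With $x_i=2^{-i}\lfloor2^ix\rfloor$, expand
$$\xi(x)=\xi(0)+\sum_{i=1}^n\big(\xi(x_i)-\xi(x_{i-1})\big)+\big(\xi(x)-\xi(x_n)\big).$$
The last term has covariance at most $h/\lambda$ in absolute value with $\nabla\xi(x)$.

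On each $I\in\mathcal I_i$, the $i$-th increment is a fixed functional $\Xi_I$ with variance at most $2^{-i}/\lambda$. Its covariance with $\nabla\xi(x)$ is $\nabla\gamma_{\Xi_I}(x)$, and
$$\sum_{I\in\mathcal I_i}\|\nabla\gamma_{\Xi_I}\|_{L^2[0,1-h]}^2\le h^2\sum_{I\in\mathcal I_i}\|\gamma_{\Xi_I}'\|^2\le h^2/\lambda^2 .$$
The same bound holds for $\xi(0)$. Hence $\|\nabla\omega\|_{L^2[0,1-h]}\le(2n+5)h/\lambda$, and (6.7) gives $[\omega]\le C\ln(2k)/T$.

On $\mathcal G$, the functions $F$, $Y/F$ and $\zeta/T$ lie between two positive constants. By (6.10) and the last expression in (6.7), for $T$ large,
$$[Y/F]\le C\big([\zeta]/T+[\omega]\big)\le C\eta_1/\sqrt T.\tag{6.15}$$

We also need to control the nonlinear part of $e^\xi$. Let $\Gamma_0(x,y)=1+\min(x,y)$. By (6.14), $\Gamma\le(2/\lambda)\Gamma_0$ in the order of positive semidefinite kernels. For pointwise powers, the identity
$$\Gamma_0^n(x,y)=1+\int_0^{\min(x,y)}n(1+t)^{n-1}dt$$
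gives $\Gamma_0^n\le n2^{n-1}\Gamma_0$ in the same order. By the Schur product theorem, $e^\Gamma-1-\Gamma\le CT^{-2}\Gamma_0$. The left side is the covariance of the centred process $e^{\xi-\omega/2}-1-\xi$. Therefore, for $w\in L^2$,
$$\mathrm E\big(\langle w,e^{\xi-\omega/2}-1-\xi\rangle^2\,\big|\,X\big)\le CT^{-2}\big(\langle w,1\rangle^2+[w]_*^2\big).\tag{6.16}$$

**Step 5: conclusion.** Let $\check f_T$ be any estimator. If $\check f_T=Y$, the gain is zero. Otherwise put $u=(Y-\check f_T)/\|Y-\check f_T\|$. The inequality $\Delta_T(\check f_T)\ge a^2$ implies
$$2\langle Y-\check f_T,Y-f_V\rangle\ge a^2+\|Y-\check f_T\|^2\ge2a\|Y-\check f_T\|,$$
that is, $\langle u,Y-f_V\rangle\ge a$. Put $u_0=u-\langle u,Y\rangle$ and $w=u_0F$; these functions depend only on $X$, and $\|w\|\le C$. Since $Y$ and $f_V$ are densities and $\int e^V\ge1$, the inequality $\Delta_T(\check f_T)\ge a^2$ implies
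$$\langle u_0,e^V\rangle=\langle w,\xi\rangle+\langle w,1\rangle+\langle w,e^{\xi-\omega/2}-1-\xi\rangle\le-a.\tag{6.17}$$

The first term is centred Gaussian, with variance $\sigma^2=\sup_\varphi\langle w,\varphi\rangle^2/J(\varphi)$. Since $k^{2s}\le T$, we have $J(\varphi)\le CT\sum_jj^2\langle\varphi,e_j\rangle^2$ on $\mathrm{sp}(e_1,\dots,e_k)$. Choosing $\varphi=\sum_{j=1}^kj^{-2}\langle w,e_j\rangle e_j$, we get
$$[w]_*^2\le CT\sigma^2+\|w\|^2/k^2,\qquad\text{hence}\qquad[w]_*\le C\sqrt T(\sigma+a).$$

Next, $\langle w,Y/F\rangle=\langle u_0,Y\rangle=0$ and $\int Y/F\ge c$. Separating the constant component and using (6.15),
$$|\langle w,1\rangle|\le C\,[Y/F]\,[w]_*\le C\eta_1(\sigma+a).$$
By (6.16), the third term in (6.17) has conditional root mean square at most $C(\sigma+a)/\sqrt T$.

Fix $\eta$ so small that, for $T$ large, the sum of the second and third terms has absolute value at most $\varepsilon(\sigma+a)$ with conditional probability at least $1-\varepsilon$. On that event, (6.17) forces $\langle w,\xi\rangle<\varepsilon\sigma$. This has conditional probability at most $\frac12+\varepsilon$, and probability $0$ if $\sigma=0$. Therefore
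$$Q\big(\Delta_T(\check f_T)\ge a^2\big)\le\tfrac12+5\varepsilon+\varpi(T).$$

Under $Q$, the conditional law of $X$ given $V$ is $P_V$, and $f_V\in\mathcal F_s(M)$ with probability at least $1-\varepsilon$. So the infimum of $P_V(\Delta_T(\check f_T)\ge a^2)$ over these $V$ is at most $\frac12+6\varepsilon+\varpi(T)$. Finally $a^2\le4\eta^{-2}r_T$ for large $T$, and (5.1) follows on replacing $\varepsilon$ by $\varepsilon/6$. □

### 6.5 Proof of Proposition 5.2

By Girsanov's theorem, the laws on $[0,T]$ of all the processes considered are equivalent to $P_0$. The smooth positive densities contain a countable subset $\mathcal D$ that is dense, for $\|.\|$, in the set of square-integrable densities. Thus, $P_0$-almost surely,
$$\|\check f_T-f\|\le\|f_{T,0}-f\|\quad\text{for all }f\in\mathcal D .$$
Now $f_{T,0}$ is itself a square-integrable density. Letting $f\to f_{T,0}$ in $\mathcal D$ gives $\check f_T=f_{T,0}$. □
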